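# Quadratic growth and the size of the exceptional set for nonconvex stochastic optimal control problems with controlled drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic optimal control problems in $\mathbb R^n$, in the strong formulation, with random coefficients, possibly degenerate noise and no convexity in the state. The control is unconstrained and enters only the drift. The Hamiltonian is uniformly convex in the control, and the data are $C^{1,1}$ and Lipschitz in the state. We prove that, outside a set of initial states of Hausdorff dimension less than $n$, there is a unique solution and it satisfies a Hölder error bound. For almost every initial state, global quadratic growth holds in the quasi-norm of $L^\beta(\Omega;L^2(0,T))$, for some small $\beta>0$. For fully actuated problems with a quadratic control cost, and with either additive noise or smooth bounded deterministic data, a solution exists outside a set of zero $(n-1)$-dimensional measure. In the additive case this set can contain a subspace of dimension $n-2$.

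**Key-words:** Stochastic optimal control, strong formulation, quadratic growth, existence of solutions, Hausdorff dimension.

## 1 Introduction

An initial state $x\in\mathbb R^n$ and a control $u$ with values in $\mathbb R^m$ determine a state $y$ through the stochastic differential equation (SDE)

$$dy_t=f(t,y_t,u_t,\omega)\,dt+\sigma(t,y_t,\omega)\,dW_t,\qquad y_0=x. \tag{1}$$

The resulting cost is

$$J(x,u):=\mathbb E\Big(\int_0^T\ell(t,y_t,u_t,\omega)\,dt+\phi(y_T,\omega)\Big). \tag{2}$$

Controls range over the space $L^2_{\mathcal F}$ of square integrable processes adapted to the filtration of $W$, and the problem is

$$V(x):=\inf\{J(x,u)\ ;\ u\in L^2_{\mathcal F}\}. \tag{$\mathcal{SP}_x$}$$

Throughout, the data are $C^{1,1}$ and Lipschitz in $y$, and the Hamiltonian is uniformly convex in $u$. Section 2 gives the details.

Bonnans and Silva [2] proved second order necessary conditions for stochastic control problems, later extended in [11], and discussed quadratic growth around a solution. Their Example 3 shows that weakly convergent controls need not produce strongly convergent states, even when $dy=u\,dt$. The sufficient conditions of [2, 15] therefore assume that the second variation is coercive or is a Legendre form. The same example defeats the direct method, so it is not even clear that $(\mathcal{SP}_x)$ has a solution.

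Existence is classically obtained in two ways. One enlarges the probability space [9]. The other keeps the filtration, and requires either a convex problem [21, Chapter 2] or noise in the controlled directions [10, 12]. Without these properties, the closest results we know are those of Cardaliaguet and Souganidis [6] and of Lions and Seeger [14]. The former obtain a unique optimal trajectory from almost every initial state, for additive noise and Hamiltonians whose quadratic part is a multiple of $|p|^2$. The latter solve, from almost every initial point, SDEs with additive noise and an expansive one-sided Lipschitz drift. For deterministic Tonelli problems much more is true: solutions always exist, and they are unique off an $(n-1)$-dimensional set [5].

Our results concern the size of the exceptional set and the growth of the cost. We write $\mathcal H^s$ for Hausdorff measure.

**(a)** There is $\delta>0$ such that, outside an $\mathcal H^{n-\delta}$-null set, $(\mathcal{SP}_x)$ has a unique solution $\bar u$, and $\|u-\bar u\|_2$ is bounded by a power of $J(x,u)-V(x)$ for nearly optimal $u$ (theorem 6). Nothing is assumed on the ranks of $\sigma$ and $f_u$, or on regularity in $(t,\omega)$.

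**(b)** There is $\beta>0$ such that, for almost every $x$ and some $c_x>0$,

$$J(x,u)\ge J(x,\bar u)+c_x\|u-\bar u\|_{\beta,2}^2\qquad\text{for all }u\in L^2_{\mathcal F}. \tag{3}$$

Here $\|\cdot\|_{\beta,2}$ is the quasi-norm of $L^\beta(\Omega;L^2(0,T))$. No hypothesis is made on the second variation. In general one cannot take $\beta>1$ (example 1).

**(c)** Let $f=b(t,y)+u$ and $\ell=\frac12|u|^2+\ell_0(t,y)$. If the noise is additive, or if the data are deterministic, smooth and bounded, then a solution exists for $\mathcal H^{n-1}$-almost every $x$ (theorem 9). This includes almost every point of a hypersurface along which uniqueness fails. With a random final cost, existence can fail on a subspace of dimension $n-2$ (proposition 10).

The exponents $\delta$ and $\beta$ given by the proof are small, and we do not know their best values. Control constraints and controlled diffusions are not covered.

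To prove (a) and (b) we follow two nearly optimal controls as they separate. Three ingredients have deterministic ancestors: Mather's crossing argument [16], the forward propagation of lower second order bounds on the value function [4], and the counting of dyadic scales behind the estimates of Crippa and De Lellis [8]. The new step is a substitute for the Riccati equation. We carry along an ellipsoid of perturbations that cost little, on average over scales. If the controls separate through many scales, the dynamics must have been strongly actuated relative to this ellipsoid, and that actuation can be used to increase its volume. Since the volume is bounded, separation is unlikely. The proof of (c) uses the regularity of the backward flow, as in [3, 6, 14], together with fine properties of BV maps.

Section 2 states the assumptions and section 3 collects expansions of the conditional cost. Section 4 proves (a) and (b), and section 5 proves (c). A technical estimate is left to the Appendix.

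## 2 Notations, assumptions and problem statement

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{0\le t\le T}$. Stopping times take values in $[0,T]$, and $\mathbb E_\tau$, $\mathbb P_\tau$ denote conditioning on $\mathcal F_\tau$. For $\beta>0$ set

$$\|v\|_{\beta,2}:=\Big[\mathbb E\Big(\int_0^T|v_t|^2dt\Big)^{\beta/2}\Big]^{1/\beta},\qquad \|v\|_2:=\|v\|_{2,2},\qquad \|v\|_1:=\mathbb E\int_0^T|v_t|\,dt .$$

The maps $f,\sigma,\ell$ are progressively measurable and $\phi$ is $\mathcal F_T$-measurable. We omit $\omega$. The following conditions hold for almost all $(t,\omega)$.

**(H1)** [Dynamics] The maps $f$ and $\sigma$ are $C^1$ in $(y,u)$, with derivatives that are bounded by $L$ and $L$-Lipschitz. Also $|f(t,0,0)|+|\sigma(t,0)|\le L$.

**(H2)** [Cost] The maps $\ell$ and $\phi$ are $C^1$ in $(y,u)$ with $L$-Lipschitz gradients, and

$$|\ell(t,0,0)|+|\ell_y(t,y,u)|+|\ell_u(t,y,0)|+|\phi(0)|+|\phi_y(y)|\le L .$$

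A *trajectory on $[\tau,T]$* is a pair $(y,u)$ solving the SDE in (1), with $y_\tau\in L^2(\mathcal F_\tau)$ and $u\in L^2_{\mathcal F}$. Its linearization in the direction $(w,v)$ is

$$d\xi=(f_y\xi+f_uv)\,dt+\sigma_y\xi\,dW,\qquad \xi_\tau=w, \tag{4}$$

with derivatives evaluated along $(y,u)$. Let $\Phi_{s,t}$ be the fundamental matrix of (4). The conditional moments of $\Phi$ and $\Phi^{-1}$ are bounded. The *adjoint state* is the continuous process

$$p_t:=\mathbb E_t\Big(\Phi_{t,T}^\top\phi_y(y_T)+\int_t^T\Phi_{t,s}^\top\ell_y(s,y_s,u_s)\,ds\Big).$$

Thus $|p_t|\le\bar p$ for a constant $\bar p=\bar p(n,d,T,L)$. Put

$$H(t,y,u,p):=\ell(t,y,u)+p\cdot f(t,y,u),\qquad g_t:=H_u(t,y_t,u_t,p_t).$$

**(H3)** [Convexity in the control] For some $\alpha>0$, the map $u\mapsto H(t,y,u,p)-\frac\alpha2|u|^2$ is convex for all $y$ and all $|p|\le\bar p$.

This holds if $f=b(t,y)+B(t)u$ and $\ell$ is uniformly convex in $u$, whatever the rank of $B$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $n,m,d,T,L,\alpha$.

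For $a\in L^2(\mathcal F_\tau)$, let $J_\tau(a,u)$ be the cost on $[\tau,T]$, conditioned on $\mathcal F_\tau$, of the trajectory starting from $a$. By (H1)–(H3) it is at least $-C(1+|a|)$. Define the conditional value and the *regret* of $u$ by

$$V_\tau(a):=\operatorname*{ess\,inf}_{u\in L^2_{\mathcal F}}J_\tau(a,u),\qquad R^u_\tau(a):=J_\tau(a,u)-V_\tau(a)\ge0 .$$

A control is *$\varepsilon$-optimal* for $x$ if $R_0^u(x)\le\varepsilon$.

## 3 Expansions for the state and the conditional cost

Assumptions (H1)–(H3) are in force in the rest of the paper.

### 3.1 Perturbations of one trajectory

The first lemma is a conditional form of the first order expansions in [2, Section 3.1].

**Lemma 1.** *Let $(y,u)$ be a trajectory on $[\tau,T]$, let $w\in L^2(\mathcal F_\tau)$ and $v\in L^2_{\mathcal F}$. Let $\hat y$ be the state associated with $(y_\tau+w,u+v)$, let $\xi$ solve (4), and set $\mathcal N:=|w|^2+\mathbb E_\tau\int_\tau^T|v|^2dt$. Then*

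$$\mathbb E_\tau\sup_{[\tau,T]}\big(|\hat y-y|^2+|\xi|^2+|\hat y-y-\xi|\big)\le C\mathcal N, \tag{5}$$

$$\Big|J_\tau(y_\tau+w,u+v)-J_\tau(y_\tau,u)-p_\tau\cdot w-\mathbb E_\tau\int_\tau^Tg\cdot v\,dt\Big|\le C\mathcal N. \tag{6}$$

*Moreover $J_\tau(\cdot,u)$, $V_\tau$ and $R^u_\tau$ are Lipschitz with constant $C$.*

*Proof.* It is given in section 6. □

**Lemma 2.** *Let $(y,u)$ be a trajectory on $[\tau,T]$ and $\theta\ge\tau$ a stopping time. Let $v$ vanish outside $[\tau,\theta]$, and let $\hat y$ be the state associated with $(y_\tau,u+v)$. Then*

$$\mathbb E_\tau\int_\tau^T|g|^2dt\le CR^u_\tau(y_\tau), \tag{7}$$

$$\mathbb E_\tau R^u_\theta(\hat y_\theta)\le C\Big(R^u_\tau(y_\tau)+\mathbb E_\tau\int_\tau^\theta|v|^2dt\Big). \tag{8}$$

*Proof.* Apply (6) in the direction $(0,-g/(2C))$. The perturbed cost is at least $V_\tau(y_\tau)$, which gives (7). By (6) and (7), $R_\tau^{u+v}(y_\tau)$ is bounded by the right hand side of (8).

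Controls can be pasted along events of $\mathcal F_\theta$, so some sequence of controls has costs $J_\theta(\hat y_\theta,\cdot)$ decreasing to $V_\theta(\hat y_\theta)$. Use $u+v$ until $\theta$ and these controls afterwards. In the limit,

$$V_\tau(y_\tau)\le J_\tau(y_\tau,u+v)-\mathbb E_\tau R^u_\theta(\hat y_\theta),$$

and (8) follows. □

### 3.2 Comparison of two trajectories

Fix two trajectories $(y,u)$ and $(y',u')$ on $[0,T]$, with associated processes $(p,g)$ and $(p',g')$. Equation (4) and $f_u$ always refer to $(y,u)$. Set $z:=y'-y$, $\Delta p:=p-p'$ and

$$D_\tau(w):=R^u_\tau(y_\tau+w)+C_0|w|^2,\qquad S_\tau:=R^u_\tau(y_\tau)+R^{u'}_\tau(y'_\tau)+R^{u'}_\tau(y_\tau)+|z_\tau|^2 .$$

We take the version of $D_\tau$ obtained by continuous extension from rational $w$. Its value at an $\mathcal F_\tau$-measurable $w$ is then given by substitution, as one sees first for simple random variables.

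**Lemma 3.** *One can fix $C_0\ge1$ so that the following hold for all stopping times $\tau\le\theta$.*

(i) *The function $D_\tau$ is convex.*

(ii) *If $v$ vanishes outside $[\tau,\theta]$ and $\xi$ solves (4), then $\mathbb E_\tau D_\theta(\xi_\theta)\le C\big(D_\tau(w)+\mathbb E_\tau\int_\tau^\theta|v|^2dt\big)$.*

(iii) $\mathbb E_\tau\big(S_\theta+\sup_{[\tau,\theta]}|z|^2\big)\le C\big(S_\tau+\mathbb E_\tau\int_\tau^\theta|u-u'|^2dt\big)$.

(iv) $\Delta p_\tau\cdot w\le C(D_\tau(w)+S_\tau)$ *for all $w$.*

(v) $|u-u'|\le C(|f_u^\top\Delta p|+|z|+|g|+|g'|)$ *and* $|u|+|u'|\le C(1+|g|+|g'|)$.

*Proof.* (i) By (6), the function $J_\tau(\cdot,u)-J_\tau(\cdot,u'')+C_0|\cdot|^2$ has a supporting affine function at every point if $C_0$ is large, uniformly in $u''$. Take the essential supremum over $u''$.

(ii) Apply (8) to the trajectory generated by $u$ from $y_\tau+w$. Then replace $\hat y_\theta$ by $y_\theta+\xi_\theta$, using (5) and the Lipschitz property of $R^u_\theta$.

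(iii) The first two terms of $S_\theta$ are bounded by (8) with $v=0$, and $z$ is bounded by (5). For the third term, apply (8) to the trajectory generated by $u'$ from $y_\tau$, with $v=(u-u')\mathbf 1_{[\tau,\theta]}$.

(iv) Dropping the index $\tau$, the definition of the regret gives

$$[J(y+w,u)-J(y,u)]-[J(y+w,u')-J(y,u')]\le R^u(y+w)+R^{u'}(y).$$

Expand the first bracket around $y$ and the second around $y'$. By (6), the left hand side is at least $\Delta p\cdot w-C(|w|^2+|z|^2)$.

(v) By (H3), $\alpha|u-u'|\le|H_u(t,y,u,p')-H_u(t,y,u',p')|$. The first term on the right equals $g-f_u^\top\Delta p$, and the second is within $C|z|$ of $g'$. For the other bound, compare $u$ and $u'$ with $0$ in the same way. □

## 4 Growth and existence: The general case

### 4.1 Propagation of an ellipsoid

We keep the two trajectories of section 3.2. For an integer $k\ge1$, to be chosen, and $\rho>0$, define

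$$Q^\rho_\tau(w):=\frac1k\sum_{j\ge0}2^{-j/k}\,\frac{D_\tau(2^j\rho\,w)}{(2^j\rho)^2}.$$

The weights $2^{-j/k}/k$ have a sum between $1$ and $2$. Hence $Q_\tau^\rho$ is finite and convex, and for every integer $l\ge0$,

$$Q^\rho_\tau(w)\ge|w|^2,\qquad Q^\rho_\tau(0)\le2S_\tau/\rho^2,\qquad Q_\tau^{2^l\rho}\le2^{l/k}Q^\rho_\tau . \tag{9}$$

A *frame* $(\tau,\rho,M)$ consists of a stopping time $\tau$, a positive $\rho\in L^2(\mathcal F_\tau)$ and an invertible $\mathcal F_\tau$-measurable matrix $M$, such that

$$S_\tau\le\rho^2\qquad\text{and}\qquad Q^\rho_\tau(Mw)\le4\quad\text{for all }|w|\le1 .$$

By (9), the operator norm of $M$ is at most $2$. Set $\gamma:=1/(8n)$.

**Lemma 4.** *There are $k$ and $A\ge8$, depending only on $n,m,d,T,L,\alpha$, with the following property. For every frame $(\tau,\rho,M)$ there is a frame $(\tau_+,\rho_+,M_+)$ with $\tau_+\ge\tau$, $\rho_+\ge2\rho$ and*

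$$\int_\tau^{\tau_+}|u-u'|^2dt\le\tfrac14\rho_+^2,\qquad \mathbb E_\tau\rho_+^2\le A^2\rho^2, \tag{10}$$

$$\mathbb E_\tau\big(\mathbf 1_{\{\tau_+<T\}}|\det M_+|^{-\gamma}\big)\le\tfrac12|\det M|^{-\gamma}. \tag{11}$$

*Proof.* The constants $C,c$ below do not depend on $k$. Let $\mathcal E:=\{\pm e_1,\dots,\pm e_n\}$ be the signed canonical basis. Put $r_j:=2^j\rho$ and

$$\theta_j:=T\wedge\inf\Big\{t\ge\tau\ ;\ \int_\tau^t|u-u'|^2ds\ge r_j^2\Big\},\qquad\tau_+:=\theta_k .$$

For $t\ge\tau$ define

$$M_t:=\Phi_{\tau,t}M,\qquad B_t:=M_t^{-1}f_u(t,y_t,u_t),\qquad\Gamma_t:=\int_\tau^tB_sB_s^\top ds,$$

and let $K:=k^{1/3}$.

*Step 1: separation requires actuation.* We show that, for large $k$,

$$\mathbb P_\tau\big(\tau_+<T,\ \operatorname{tr}\Gamma_{\tau_+}<K\big)\le Ck^{-1/4}. \tag{12}$$

For $1\le j\le k$ let $d_j:=r_j^{-2}\sum_{e\in\mathcal E}D_\tau(r_jMe)$. The definition of a frame gives $\sum_{j=1}^kd_j\le16nk$.

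Let $\theta\in[\tau,\theta_j]$ be a stopping time. Apply lemma 3(iv) at time $\theta$ with $w=r_jM_\theta e$, for $e\in\mathcal E$. Then use lemma 3(ii) with $v=0$, and lemma 3(iii). This yields

$$\mathbb E_\tau|M_\theta^\top\Delta p_\theta|\le C(1+d_j)\,r_j .$$

Define

$$X_j:=r_j^{-1}\sup_{[\tau,\theta_j]}|M_t^\top\Delta p_t|,\qquad Z_j:=r_j^{-1}\sup_{[\tau,\theta_j]}|z_t|,\qquad \mathcal I:=\int_\tau^T(|g|^2+|g'|^2)\,dt .$$

The process $M_t^\top\Delta p_t$ is continuous, so we may take for $\theta$ the minimum of $\theta_j$ and the first time its norm is at least $\lambda r_j$. Together with lemma 3(iii) and (7), this gives

$$\mathbb P_\tau(X_j>\lambda)\le C(1+d_j)/\lambda,\qquad\mathbb E_\tau Z_j^2\le C,\qquad\mathbb E_\tau \mathcal I\le C\rho^2. \tag{13}$$

Note that $f_u^\top\Delta p=B_t^\top M_t^\top\Delta p$. On $\{\tau_+<T\}$, lemma 3(v) therefore implies

$$\tfrac34=r_j^{-2}\int_{\theta_{j-1}}^{\theta_j}|u-u'|^2dt\le C_1\Big(X_j^2\operatorname{tr}(\Gamma_{\theta_j}-\Gamma_{\theta_{j-1}})+Z_j^2(\theta_j-\theta_{j-1})+r_j^{-2}\mathcal I\Big). \tag{14}$$

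Call $j\in\{1,\dots,k\}$ *good* if $X_j\le k^{1/4}$, $Z_j\le k^{1/4}$ and $C_1r_j^{-2}\mathcal I\le\frac14$. By (13), the conditional mean number of other indices is at most $Ck^{3/4}$. So at least $k/2$ indices are good, except on an event of conditional probability at most $Ck^{-1/4}$. Summing (14) over the good indices gives $\operatorname{tr}\Gamma_{\tau_+}+T\ge ck^{1/2}$. This proves (12).

*Step 2: actuation enlarges the ellipsoid.* Let

$$\theta^*:=\tau_+\wedge\inf\{t\ ;\ \operatorname{tr}\Gamma_t\ge K\},\qquad\Gamma^*:=\Gamma_{\theta^*}.$$

For $e\in\mathcal E$ and $j\ge0$ we use lemma 3(ii) on $[\tau,\tau_+]$ in two directions.

- With $w=r_jMe$ and $v=0$, we have $\xi_{\tau_+}=r_jM_{\tau_+}e$.
- With $w=0$ and $v=r_jK^{-1/2}B^\top e\,\mathbf 1_{[\tau,\theta^*]}$, we have $\xi_{\tau_+}=r_jK^{-1/2}M_{\tau_+}\Gamma^*e$ and $\int|v|^2dt\le r_j^2$.

Summing over $j$ with the weights of $Q$, we find that

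$$\Xi_0:=\sum_{e\in\mathcal E}\Big[Q^\rho_{\tau_+}(M_{\tau_+}e)+Q^\rho_{\tau_+}(K^{-1/2}M_{\tau_+}\Gamma^*e)\Big]\qquad\text{satisfies}\qquad\mathbb E_\tau\Xi_0\le C .$$

Set $\Lambda:=I+K^{-1/2}\Gamma^*$. If $|w|\le1$, then $\Lambda w/(2\sqrt n)$ is a convex combination of the vectors $e$ and $K^{-1/2}\Gamma^*e$, $e\in\mathcal E$. Hence

$$Q^\rho_{\tau_+}\big(M_{\tau_+}\Lambda w/(2\sqrt n)\big)\le\Xi_0 . \tag{15}$$

Since $\Gamma^*$ is positive semidefinite, $\det\Lambda\ge1$. Moreover $\det\Lambda\ge K^{1/2}$ when $\operatorname{tr}\Gamma_{\tau_+}\ge K$.

*Step 3: the new frame.* Let $l$ be the least integer such that $l\ge k+1$ and $4^l\rho^2\ge S_{\tau_+}$, and set $\rho_+:=2^l\rho$. Lemma 3(iii) gives $\mathbb E_\tau S_{\tau_+}\le C4^k\rho^2$, so $\mathbb E_\tau4^{l-k}\le C$. Thus (10) holds with $A^2=C4^k$. Put

$$\Xi:=2+2^{l/k}\,\Xi_0,\qquad M_+:=\frac{M_{\tau_+}\Lambda}{2\sqrt n\,\Xi}.$$

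By convexity, (9) and (15), we have $Q^{\rho_+}_{\tau_+}(M_+w)\le2+1$ for $|w|\le1$. So $(\tau_+,\rho_+,M_+)$ is a frame.

Since $2^{l/k}\le2\cdot2^{l-k}$, the Cauchy–Schwarz inequality gives $\mathbb E_\tau\Xi^{1/2}\le C$. By Hölder's inequality and (12),

$$\begin{aligned}
\mathbb E_\tau\Big(\mathbf 1_{\{\tau_+<T\}}\frac{|\det M|^\gamma}{|\det M_+|^\gamma}\Big)
&\le C\big[\mathbb E_\tau\Xi^{1/2}\big]^{\frac14}\big[\mathbb E_\tau(\det\Phi_{\tau,\tau_+})^{-4\gamma}\big]^{\frac14}\big[\mathbb E_\tau\big(\mathbf 1_{\{\tau_+<T\}}(\det\Lambda)^{-2\gamma}\big)\big]^{\frac12}\\
&\le C\,(K^{-\gamma}+k^{-1/4})^{1/2}.
\end{aligned}$$

For large $k$ this is at most $\frac12$. □

### 4.2 The growth conditions and the dimension estimate

For $s\in[0,1]$, let $G_s$ be the set of points $x$ for which there is $\kappa\ge0$ with

$$2V(x)-V(x+h)-V(x-h)\le\kappa|h|^{2-s}\qquad\text{for all }|h|\le1. \tag{16}$$

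**Lemma 5.** *The set $G_s$ is Borel, and $\mathcal H^{n-s}(\mathbb R^n\setminus G_s)=0$.*

*Proof.* Since $V$ is continuous, $G_s$ is a countable union of closed sets. By (6), $\varphi:=C|\cdot|^2-V$ is convex, so its Laplacian is a nonnegative Radon measure $\lambda$. By the density theorem [1, Theorem 2.56], for $\mathcal H^{n-s}$-almost every $x$ we have $\lambda(B_r(x))\le C_xr^{n-s}$ for all $r\le2$.

Fix such an $x$ and subtract a supporting affine function, so that $\varphi\ge\varphi(x)=0$. The mean of $\varphi$ on $\partial B_r(x)$ is

$$c_n\int_0^rt^{1-n}\lambda(B_t(x))\,dt\le C'_x\,r^{2-s}.$$

As $\varphi$ is convex and nonnegative, its supremum on $B_r(x)$ is at most $2^n$ times its mean on $B_{2r}(x)$. This gives (16). □

**Theorem 6.** *Assume **(H1)**–**(H3)**. There is $\delta\in(0,1]$, depending only on $n,m,d,T,L,\alpha$, such that the following hold with $\beta:=\delta/8$.*

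(i) *For every $x\in G_\delta$, hence outside an $\mathcal H^{n-\delta}$-null set, $(\mathcal{SP}_x)$ has a unique solution $\bar u$. Every $\varepsilon$-optimal control $u$ with $\varepsilon\le1$ satisfies $\|u-\bar u\|_2\le C_x\,\varepsilon^{\beta/8}$.*

(ii) *For every $x\in G_0$, hence for Lebesgue almost every $x$, the quadratic growth condition (3) holds.*

*Proof.* Define $\beta$ by $(2A)^{2\beta}=2$. Then $\delta=8\beta\le1$. Let $x\in G_s$ with $s\in\{0,\delta\}$, and let $u,u'$ be $\varepsilon$-optimal for $x$, where $\varepsilon>0$.

We have $S_0\le3\varepsilon=:\rho_0^2$. From (6), (16) and the Lipschitz continuity of $V$,

$$D_0(h)\le D_0(h)+D_0(-h)\le2\varepsilon+C|h|^2+\kappa|h|^{2-s}\qquad\text{for all }h .$$

Hence $(0,\rho_0,\mu I)$ is a frame, with $\mu:=c_x\min(1,\rho_0^s)$ and $c_x$ small.

Iterating lemma 4 produces frames $(\tau_N,\rho_N,M_N)$, $N\ge0$. Since $|\det M_N|\le2^n$, estimates (10) and (11) give

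$$\mathbb P(\tau_N<T)\le2^{1-N}\mu^{-1/8},\qquad\mathbb E\rho_N^2\le A^{2N}\rho_0^2 .$$

Let $Y:=(\int_0^T|u-u'|^2dt)^{1/2}$. On $\{\tau_N=T\}$ we have $Y^2\le\frac14\sum_{i\le N}\rho_i^2\le\rho_N^2$. Therefore

$$\mathbb P\big(Y>(2A)^N\rho_0\big)\le2^{1-N}\mu^{-1/8}+4^{-N}.$$

It follows that $\mathbb P(Y>\lambda\rho_0)\le\min(1,C\mu^{-1/8}\lambda^{-2\beta})$ for all $\lambda>0$. Integrating this tail, we obtain

$$\|u-u'\|_{\beta,2}\le C\rho_0\,\mu^{-1/(2\delta)}. \tag{17}$$

(i) If $s=\delta$ and $\varepsilon\le1$, the right hand side of (17) is at most $C_x\varepsilon^{1/4}$. Let $\mathcal I:=\int_0^T(|g|^2+|g'|^2)dt$. Then $Y^2\le C(1+\mathcal I)$ by lemma 3(v), and $\mathbb E\mathcal I\le C\varepsilon$ by (7). Splitting according to whether $\mathcal I\le1$,

$$\|u-u'\|_2^2\le C\,\mathbb E\,Y^\beta+C\,\mathbb E\,\mathcal I\le C_x\varepsilon^{\beta/4}.$$

So every minimizing sequence is Cauchy in $L^2_{\mathcal F}$. By (6), $J(x,\cdot)$ is continuous, and the limit is a solution. The same estimate gives uniqueness and the error bound.

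(ii) Since $G_0\subset G_\delta$, the solution $\bar u$ exists. For $s=0$, $\mu$ does not depend on $\varepsilon$. Take $u'=\bar u$ and $\varepsilon=J(x,u)-V(x)$ in (17). □

The quasi-norm in (3) cannot be replaced by the $L^2$ norm.

**Example 1.** Let $n=m=d=1$, $T=2$, $\ell=\frac12u^2$, $\phi(y)=2\cos y$ and

$$dy=\mathbf 1_{(1,2]}\,u\,dt+\mathbf 1_{[0,1]}\,dW .$$

On $(1,2]$, an optimal control equals a minimizer $a$ of $\frac12a^2+2\cos(y_1+a)$, where $y_1=x+W_1$. For $y_1=0$, the value $a=0$ is not a minimizer, so $|a|\ge c$ when $|y_1|$ is small.

Replace $a$ by $-a$ on the event $\{|y_1|\le\eta\}$, whose probability is of order $\eta$. On this event the cost increases by $4\sin y_1\sin a\le4\eta$. So $J$ increases by $O(\eta^2)$, while $\|u-\bar u\|_{\beta,2}^2$ is of order $\eta^{2/\beta}$. Hence (3) fails at every $x$ if $\beta>1$.

## 5 Growth and existence: The case of a quadratic control cost

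In this section we add the following assumption.

**(H4)** We have $m=n$, $f=b(t,y)+u$ and $\ell=\frac12|u|^2+\ell_0(t,y)$. In addition, either

**(H4.i)** $\sigma$ does not depend on $y$, or

**(H4.ii)** $b,\sigma,\ell_0,\phi$ are deterministic, smooth, and bounded together with all their derivatives.

Constants may now depend on these bounds. By (7), an optimal control equals $-p$, so it is bounded by $\bar p$.

For $x\in G_0$ let $y^x$ be the optimal state. A solution for $x'$ is $C|x-x'|$-optimal for $x$. So, by theorem 6, $x\mapsto y^x$ is continuous on $G_0$ for the norm $\|\cdot\|_1$. We fix a version that is jointly measurable in $(x,t,\omega)$.

### 5.1 The optimal flow has bounded variation

**Lemma 7.** *Assume **(H4)** with **(H4.i)**. Let $y^j$ be finitely many optimal states, starting from points $x_j\in B_R(0)$, and let $0<r\le1$. Let $\mathcal P$ be a family of pairs $(i,j)$ with $|x_i-x_j|\le r$. Suppose that no point lies in more than $N$ of the balls $B_{3r}(x_i)$, $(i,j)\in\mathcal P$. Then*

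$$r^{n-1}\sum_{(i,j)\in\mathcal P}\|y^i-y^j\|_1\le C_RN .$$

*Proof.* Let $u^j,p^j$ be the controls and adjoint states, and let $c^j_t$ be the continuous version of $J_t(y^j_t,u^j)$. With the constant $C$ of (6), define

$$\varphi_t(a):=\min_j\big[c^j_t+p^j_t\cdot(a-y^j_t)+C|a-y^j_t|^2\big].$$

By (8), $c^i_t=V_t(y^i_t)\le J_t(y^i_t,u^j)$. With (6) and continuity in time, this shows that almost surely $\varphi_t(y^i_t)=c^i_t$ for all $t$. So $p^i_t$ is a supergradient of $\varphi_t$ at $y^i_t$. Also $\varphi_t-C|\cdot|^2$ is concave and Lipschitz.

Fix $\omega$ and let $\Theta:=1+R+\sup_t|\int_0^t\sigma\,dW|$. Then $|y^j_t|\le C\Theta$ and $|\nabla\varphi_t(a)|\le C(\Theta+|a|)$. Let $\varphi^\eta$ be the mollification of $\varphi$ in space by an even kernel of radius $\eta\le1$. Let $Y_s$ be the flow of homeomorphisms of

$$dY=(b-\nabla\varphi^\eta)(s,Y)\,ds+\sigma\,dW .$$

The Jacobian of the drift is bounded below by $-C$ as a quadratic form. So for fixed $t$, the inverse $\Psi:=Y_t^{-1}$ is Lipschitz with a constant $C_2$ independent of $\eta$ and $\omega$. Also $Y_t(B_{R+3}(0))\subset B_{C\Theta}(0)$.

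Monotonicity of supergradients gives

$$(\nabla\varphi^\eta_s(a)-p^j_s)\cdot(a-y^j_s)\le C|a-y^j_s|^2+C\Theta\eta .$$

Gronwall's lemma, run backwards from time $t$, then yields $|\Psi(y^j_t)-x_j|^2\le C\Theta\eta$.

Let $(i,j)\in\mathcal P$ and let $\eta$ be small. The segment from $\Psi(y^i_t)$ to $\Psi(y^j_t)$ lies in $B_{2r}(x_i)$. Its image under $Y_t$ is a curve from $y^i_t$ to $y^j_t$ whose $r/C_2$-neighbourhood is contained in $Y_t(B_{3r}(x_i))$. Slicing orthogonally to $y^i_t-y^j_t$ shows that this neighbourhood has volume at least $c\,r^{n-1}|y^i_t-y^j_t|$. Since $Y_t$ is injective,

$$r^{n-1}\sum_{\mathcal P}|y^i_t-y^j_t|\le CN\Theta^n .$$

Integrate in $(t,\omega)$. □

**Proposition 8.** *Assume **(H4)**. For $0<r\le1$ and $i=1,\dots,n$,*

$$\int_{B_R(0)}\|y^{x+re_i}-y^x\|_1\,dx\le C_R\,r. \tag{18}$$

*Consequently, for almost all $(t,\omega)$, the map $x\mapsto y^x_t(\omega)$ belongs to $BV_{\rm loc}(\mathbb R^n;\mathbb R^n)$.*

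*Proof.* The last assertion follows from (18) and Fatou's lemma.

Assume (H4.i). For almost every $a\in[0,r)^n$, the lattice $a+r\mathbb Z^n$ is contained in $G_0$. Apply lemma 7 to the pairs of initial points $(x,x+re_i)$ with $x\in(a+r\mathbb Z^n)\cap B_R(0)$, and integrate in $a$.

Assume (H4.ii). Add $\eta\,dW'$ to (1), where $0<\eta\le1$ and $W'$ is an independent $n$-dimensional Brownian motion. The new value function $V^\eta(t,x)$ solves a uniformly parabolic semilinear equation. It is smooth with bounded derivatives, and the feedback $-\nabla V^\eta$ is optimal [10, Chapter IV]. By lemma 1, $|\nabla V^\eta|\le C$ and $D^2V^\eta\le CI$, uniformly in $\eta$.

Let $Y^\eta_t$ be the closed loop flow. For fixed $t$, its inverse $\Psi$ is the flow of an Itô equation driven by the time-reversed Brownian motions [13, Section 4.5]. That equation has diffusion $-(\sigma,\eta I)$ and drift

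$$-b+\nabla V^\eta+\sum_j\sigma^j_y\sigma^j ,$$

where the $\sigma^j$ are the columns of $\sigma$. Uniformly in $\eta$, these coefficients are bounded, and the Jacobian of the drift is bounded above as a quadratic form. Itô's formula then gives

$$\mathbb E|D\Psi(a)|^{2n}\le C,\qquad\mathbb P(|\Psi(a)-a|>\lambda)\le Ce^{-\lambda}.$$

By a change of variables and the cofactor formula,

$$\mathbb E\int_{B_R(0)}|DY^\eta_t(x)|\,dx\le C\int_{\mathbb R^n}\mathbb E\big(\mathbf 1_{\{|\Psi(a)|\le R\}}|D\Psi(a)|^{n-1}\big)\,da\le C_R .$$

So (18) holds for $Y^\eta$, uniformly in $\eta$.

The control $-\nabla V^\eta(t,Y^\eta_t(x))$ is $C\eta$-optimal for $(\mathcal{SP}_x)$ posed in the filtration of $(W,W')$. Conditioning on $W'$ shows that this enlargement does not change $V$. Theorem 6, applied in the larger filtration, gives $\|Y^\eta(x)-y^x\|_1\to0$ for $x\in G_0$. Fatou's lemma yields (18). □

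### 5.2 Existence outside an $\mathcal H^{n-1}$-null set

For a unit vector $\nu$, let $B^\nu_r(x):=\{a\in B_r(x)\ ;\ (a-x)\cdot\nu>0\}$. We use three classical facts. Rectifiable means countably $\mathcal H^{n-1}$-rectifiable.

- **(F1)** A Borel set of positive $\mathcal H^{n-1}$ measure contains a compact set of finite positive measure. Such a compact set is the union of a rectifiable and a purely unrectifiable Borel set [17, Theorems 8.13 and 15.6].
- **(F2)** The points at which a $BV_{\rm loc}$ map has no approximate limit, in the $L^1$ sense, form a rectifiable set [1, Theorem 3.78].
- **(F3)** Let $\Sigma$ be rectifiable with Borel unit normal $\nu$. At $\mathcal H^{n-1}$-almost every $x\in\Sigma$, a $BV_{\rm loc}$ map has an approximate limit, in the $L^1$ sense, along the half balls $B_r^{\nu(x)}(x)$ [1, Theorem 3.77].

**Theorem 9.** *Assume **(H1)**, **(H2)** and **(H4)**. The set of $x$ for which $(\mathcal{SP}_x)$ has no solution is $\mathcal H^{n-1}$-null. Under **(H4.i)**, the set of $x$ for which it has several solutions is $\sigma$-finite for $\mathcal H^{n-1}$.*

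*Proof.* Let $O(x,\nu)$ be the upper limit, as $j,l\to\infty$, of the mean of $\|y^a-y^{a'}\|_1$ over

$$(a,a')\in B^\nu_{1/j}(x)\times B^\nu_{1/l}(x).$$

This function is Borel in $x$ and continuous in $\nu$. Hence $E:=\{x\ ;\ \min_\nu O(x,\nu)>0\}$ is a Borel set.

*The set $E$ is $\mathcal H^{n-1}$-null.* Otherwise take a compact set $\mathcal K\subset E$ as in (F1). Let $\nu$ be a Borel unit normal on its rectifiable part, and $\nu=e_1$ on the rest. By (F2) and (F3), every $BV_{\rm loc}$ map has an approximate limit along $B^{\nu(x)}_r(x)$ at $\mathcal H^{n-1}$-almost every $x\in\mathcal K$. The field $\nu$ does not depend on the map.

We use proposition 8 and Fubini's theorem, which applies because $\mathcal H^{n-1}(\mathcal K)<\infty$. For $\mathcal H^{n-1}$-almost every $x\in\mathcal K$, the double means of $|y^a_t(\omega)-y_t^{a'}(\omega)|$ tend to $0$ for almost all $(t,\omega)$. By Jensen's inequality they are bounded in $L^2(dt\,d\mathbb P)$, so they tend to $0$ in $L^1$. Thus $O(x,\nu(x))=0$, contradicting $\mathcal K\subset E$.

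*A solution exists for $x\notin E$.* Choose $\nu$ with $O(x,\nu)=0$, and radii $r_j\downarrow0$ for which the double means over consecutive half balls are summable. Picking $a_j$ independently and uniformly in $B^\nu_{r_j}(x)$, we find points $a_j\in G_0$ with $a_j\to x$ and

$$\sum_j\|y^{a_{j+1}}-y^{a_j}\|_1<\infty .$$

The states $y^{a_j}$ are bounded in $L^4(dt\,d\mathbb P)$, so they converge in $L^2(dt\,d\mathbb P)$ to some $y$. Along a subsequence, the optimal controls converge weakly to a bounded $u\in L^2_{\mathcal F}$. Passing to the limit in (1) shows that $y$ is the state associated with $(x,u)$.

All these states satisfy $\mathbb E|y_T-y_t|\le C_x\sqrt{T-t}$, so the final states converge in $L^1(\Omega)$. Weak lower semicontinuity of the norm gives

$$J(x,u)\le\liminf_jV(a_j)=V(x).$$

*Uniqueness.* Assume (H4.i). Distinct solutions have distinct states. Let $E_{R,\eta}$ be the set of $x\in B_R(0)$ having two optimal states at distance at least $\eta$ in $\|\cdot\|_1$. By lemma 7, an $r$-separated subset of $E_{R,\eta}$ has at most $C_Rr^{1-n}/\eta$ points. So $\mathcal H^{n-1}(E_{R,\eta})<\infty$. □

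**Remark 1.** The bound for non-uniqueness is optimal. For $b=\sigma=\ell_0=0$, $T=1$ and $\phi(y)=2\cos(y\cdot e_1)$, there are two solutions from each point of the hyperplane $e_1^\perp$.

### 5.3 An exceptional set of codimension two

For $n=1$, theorem 9 gives a solution for every $x$. This fails in higher dimensions, even for $dy=u\,dt$. The obstruction is a discrete Tsirelson equation [20, 22]. For a related phenomenon with controlled diffusion, see [7].

**Proposition 10.** *Let $n\ge2$, $d=T=1$ and $b=\sigma=\ell_0=0$. There is a random final cost $\phi$, smooth in $y$ and with each derivative bounded uniformly in $(y,\omega)$, such that $(\mathcal{SP}_x)$ has no solution for any $x\in\{0\}\times\mathbb R^{n-2}$.*

*Proof.* The cost $\phi$ will depend only on the first two coordinates. So it suffices to treat $n=2$ and $x=0$. We identify $\mathbb R^2$ with $\mathbb C$, and a dot denotes the real scalar product.

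*Step 1: a walk with no adapted lift.* Fix a large integer $q$ and let $t_k:=2^k$ for $k\le0$. For $k<0$, let $\chi_k$ be a uniformly distributed map $\mathbb Z_q\to\{-1,0,1\}$ that is a function of $W_{t_{k+1}}-W_{t_k}$. A composition of $q$ consecutive maps $\mathrm{id}+\chi_k$ is constant with positive probability. Coupling from the past [19] therefore provides $\mathcal F_{t_k}$-measurable variables $X_k\in\mathbb Z_q$ with

$$X_{k+1}=X_k+\epsilon_k,\qquad\epsilon_k:=\chi_k(X_k).$$

Given $\mathcal F_{t_k}$, the variable $\epsilon_k$ is uniform on $\{-1,0,1\}$.

A *lift* is a sequence $\tilde X_k\in\mathbb Z_{2q}$ with $\tilde X_k\equiv X_k \pmod q$ and $\tilde X_{k+1}=\tilde X_k+\epsilon_k$. For each $\omega$ there are exactly two lifts, and they differ by $q$.

No lift is adapted. Suppose one were, and resample the increments of $W$ on $[t_k,t_{k+q}]$. With probability $3^{-2q^2}$, the $q$ old maps are identically $0$ and the $q$ new ones identically $1$. On that event $\tilde X_0$ changes by $q$. But the probability that this resampling changes a fixed $\mathcal F_1$-measurable variable with finitely many values tends to $0$ as $k\to-\infty$. Indeed, such a variable can be approximated by functions of the increments of $W$ after a small positive time.

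*Step 2: a trajectory defined up to sign.* Let $\vartheta:=\pi/q$ and $\varrho:=3/(1+2\cos\vartheta)$. Given a lift, set

$$\mu_t:=\varrho^{k+1}e^{i\vartheta\tilde X_k}\,\mathbb E_t\big(e^{i\vartheta\epsilon_k}\big)\quad\text{on }[t_k,t_{k+1}],\qquad\zeta_t:=\int_0^t\mu_s\,ds .$$

The two lifts give opposite pairs $(\mu,\zeta)$. For each $k$, one lift can be selected by an $\mathcal F_{t_k}$-measurable rule. With that choice $(\mu,\zeta)$ is adapted on $[t_k,1]$, and $\mu$ is a bounded continuous martingale there.

For $2^{-j-1}t\le s\le t$ we have $|\mu_s/\mu_t-1|\le(1+C/q)^{j+2}-1$. Integrating in $s$, we can fix $q$ so that

$$\mu_t/\zeta_t=:\lambda_1+i\lambda_2\qquad\text{satisfies}\qquad|t(\lambda_1+i\lambda_2)-1|\le\tfrac1{10}.$$

Write $y=\zeta_t(w_1+iw_2)$ and define the quadratic form

$$P_t(y):=|\zeta_t|^2\Big(\lambda_1w_1^2+2\lambda_2w_1w_2+\frac{w_2^2}{2t}\Big).$$

It does not depend on the lift, so it is adapted. It satisfies $c|y|^2\le tP_t(y)\le C|y|^2$.

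The process $|\zeta|^2\lambda_1=\zeta\cdot\mu$ has drift $|\mu|^2$, and $|\zeta|^2\lambda_2=(i\zeta)\cdot\mu$ has no drift. Let $\dot y=u\in L^2_{\mathcal F}$ with $y_0=0$. Itô's formula shows that $|u|^2$ minus the drift of $P_t(y_t)$ equals

$$F_t:=|\zeta|^2\Big[(\dot w_1-2\lambda_2w_2)^2+\Big(\dot w_2+\big(\lambda_1-\tfrac1{2t}\big)w_2\Big)^2+\Big(\frac1{4t^2}-3\lambda_2^2\Big)w_2^2\Big].$$

The last coefficient is positive. Take expectations on $[t_k,1]$, after localization, and note that $\mathbb EP_s(y_s)\le C\,\mathbb E\int_0^s|u|^2dt\to0$ as $s\downarrow0$. We get

$$\|u\|_2^2-\mathbb EP_1(y_1)=\mathbb E\int_0^1F_t\,dt. \tag{19}$$

*Step 3: the cost.* Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)\ge-s$ for $s\ge0$, with equality exactly at $s=1$. The variable $P_1(\zeta_1)$ does not depend on the lift and lies between two positive constants. Set

$$\phi(y):=\tfrac12P_1(\zeta_1)\,\psi\big(P_1(y)/P_1(\zeta_1)\big).$$

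By (19),

$$2J(0,u)=\mathbb E\int_0^1F_t\,dt+\mathbb E\big[P_1(y_1)+2\phi(y_1)\big],$$

and both terms are nonnegative.

Let $h$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Select the lift at time $t_k$, where $k<0$, and take $y_t=h(t/t_k)\zeta_t$. This state is adapted, and its cost is $O(t_k)$ because $|\zeta_t|\le Ct$. So $V(0)=0$.

Suppose $J(0,u)=0$. Then almost surely $w_2\equiv0$, $w_1$ is constant on $(0,1]$, and $P_1(y_1)=P_1(\zeta_1)$. So $y=\zeta$ for one of the two lifts. Since $\zeta_{t_k}\ne0$, the value $\tilde X_k$ of that lift is determined by $y_{t_k}$ and $\mathcal F_{t_k}$. The lift is therefore adapted, contradicting step 1. □

**Remark 2.** Under (H4.i) and for $n\ge2$, the supremum of the possible dimensions of the set without solution thus lies between $n-2$ and $n-1$. We do not know its value. Nor do we know whether this set can be nonempty under (H4.ii), or whether theorem 9 holds without (H4).

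## 6 Appendix

**Proof of lemma 1.** Let $X$ solve $dX=(A_1X+h_1)dt+(A_2X+h_2)dW$ on $[\tau,T]$, with $A_1,A_2$ bounded. For $r\in\{1,2\}$,

$$\mathbb E_\tau\sup|X|^r\le C\Big[|X_\tau|^r+\mathbb E_\tau\Big(\int_\tau^T|h_1|dt\Big)^r+\mathbb E_\tau\Big(\int_\tau^T|h_2|^2dt\Big)^{r/2}\Big]. \tag{20}$$

This is the estimate of [18, Proposition 2.1], recalled in [2, Proposition 1]. The conditional form follows on multiplying $X$ by indicators of events in $\mathcal F_\tau$.

By the mean value theorem, $\delta y:=\hat y-y$ solves such an equation with $|h_1|\le L|v|$ and $h_2=0$. So does $\xi$. The case $r=2$ bounds the first two terms of (5). When $v=0$, the case $r=1$ and the bounds on $\ell_y,\phi_y$ show that $J_\tau(\cdot,u)$ is Lipschitz, uniformly in $u$. The same then holds for $V_\tau$ and $R^u_\tau$.

The remainder $X:=\delta y-\xi$ solves the equation with $A_1=f_y$, $A_2=\sigma_y$, $X_\tau=0$ and

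$$|h_1|\le C(|\delta y|^2+|v|^2),\qquad|h_2|\le C|\delta y|^2 .$$

The case $r=1$ of (20) completes the proof of (5).

By (H2) and (5), the difference of the two costs in (6) is within $C\mathcal N$ of

$$\mathbb E_\tau\Big(\int_\tau^T(\ell_y\cdot\xi+\ell_u\cdot v)\,dt+\phi_y(y_T)\cdot\xi_T\Big).$$

Insert $\xi_t=\Phi_{\tau,t}w+\int_\tau^t\Phi_{s,t}f_uv_s\,ds$. By Fubini's theorem and the definition of $p$, this expression equals $p_\tau\cdot w+\mathbb E_\tau\int_\tau^Tg\cdot v\,dt$. □
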